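# ON SECOND-ORDER NECESSARY CONDITIONS AND ZEROS OF INDEX ZERO THAT SURVIVE C²-SMALL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Necessary conditions for nonlinear programming and for discrete optimal control have long been derived from a single canonical problem [1,2].

**(1) Basic Problem:** Given $f:E^n\to E^1$, $r:E^n\to E^m$ and $\Omega\subset E^n$, find a point $\hat x$ which minimizes $f$ on $\{x\in\Omega \mid r(x)=0\}$.

To prove a necessary condition, one must solve $r(x)=0$ near $\hat x$ while knowing only a few derivatives of $r$. Messerli and Polak [1] did this in two degenerate situations: along critical directions, and in the presence of zero gradients, of which at most one may belong to a constraint. They used Brouwer's theorem, which requires of the Taylor remainder only that it be continuous and small. We ask whether such arguments lose anything when the data have continuous second derivatives and many constraint gradients vanish.

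Consider, for example, minimizing $-s^2$ subject to $r(x,s)=0$, where $r:E^n\times E^1\to E^n$ and $r(\cdot,0)$ has an isolated zero at the origin. The origin is locally optimal exactly when the vector fields $r(\cdot,s)$, for small $s\ne0$, have no zeros in some fixed neighborhood of $0$. A nonzero index (local degree) of $r(\cdot,0)$ prevents this. Whether anything else can prevent it is a classical question.

**(2) Removal Problem:** A smooth vector field on $E^n$ has an isolated zero of index $0$. Can it be approximated in the $C^k$ norm, on a neighborhood of that zero, by fields without zeros?

For $k=0$ the answer is yes, by a theorem of Hopf. We shall prove that it is no for every $k\ge2$ and every $n\ge33$, even for polynomial fields of degree two. The dimensions $2\le n\le32$ are not settled here.

Section II reviews the known ways of solving degenerate equations and the known results on Problem (2).

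Section III contains the results. Theorem (7) is a second-order necessary condition for $C^2$ data, along directions interior to $\Omega$. It rests on a property of quadratic maps which we call persistence, and theorem (8) gives a sufficient condition for that property. The principal result is theorem (9). For $n=33,49,65,\dots$ it yields an open set of homogeneous quadratic fields with a single zero, of index $0$, such that every $C^2$-small perturbation has a zero. If the zeros of the perturbation are nondegenerate, there are at least $2^{(n-65)/4}$ of them.

It follows that there are first and second derivatives which exclude optimality for all $C^2$ data, but which occur at an optimal solution of a problem with $C^{1,1}$, twice differentiable data. No argument that uses only continuity and the second-order Taylor expansion can therefore give all second-order necessary conditions for $C^2$ problems.

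The longer proofs are collected in Section IV.

## II. A SHORT ACCOUNT OF EARLIER WORK

We write $r'$ and $r''$ for derivatives, taken at $\hat x$ unless another point is shown. As in [1], a vector $h$ is a *critical direction* if $f'h\le0$ and $r'h=0$. For each such direction, theorem (26) of [1] supplies a multiplier satisfying a second-order inequality. If $r'$ is not onto and $\Omega=E^n$, that conclusion holds with a zero cost multiplier whether or not $\hat x$ is optimal. More informative conditions come mainly from two sources.

The first is a *regular root*, that is, a root of the second-order model at which the derivative of the model is onto. The zero gradient theorem (27) of [1] is proved by finding such a root. The 2-regularity theory of Tret'yakov [3] and Avakov [4] starts from one. Agrachev and Sarychev [5] obtain one when all multipliers have Hessians of large index. Arutyunov developed index conditions for general constraints [6]; his survey [7] covers this subject and the related theory of quadratic maps.

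The second source is topology. A zero survives all uniformly small continuous perturbations exactly when a certain map into a sphere fails to extend; see Franek and Krčál [8]. For an isolated zero of a square system, the only such obstruction is the index.

The quadratic maps of theorem (9) have no nonzero roots, and their index is $0$. Neither source applies to them.

On Problem (2), Simon and Titus [9] and Anker [10] obtained removal theorems with estimates on derivatives. Coffman and Lebl [11] showed that a topologically inessential isolated zero of a map $E^n\to E^q$ can be removed instantly by a continuous homotopy. Their Question 4.3 asks whether the homotopy can be as regular as the map. Corollary (10) answers its smooth, analytic and polynomial versions negatively for vector fields, with $q=n\ge33$. We know of no earlier counterexample to Problem (2), for any $k$.

Some of our tools are borrowed. The reduction in lemma (5) is that of Lyapunov and Schmidt. The rescaling in corollary (11) is a form of Alexander's trick, also used in [11]. Hypothesis (i) of theorem (8) is analogous to the Zak–L'vovsky criterion for a projective variety to extend only to cones [12].

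## III. PERSISTENT QUADRATIC MAPS AND NECESSARY CONDITIONS

Quadratic maps are understood to be homogeneous. Thus $Q''$ is constant, $Q'(b)$ is linear in $b$, and $Q'(b)v=Q'(v)b$.

**(3) Definition:** A quadratic map $Q:X\to Y$ between Euclidean spaces is *persistent* if there are $\eta,C>0$ with the following property. Every $C^2$ map $g:X\to Y$ satisfying $\|g''(x)-Q''\|\le\eta$ for all $x$ has a zero in the ball

$$|x|\le C\big(|g(0)|^{1/2}+\|g'(0)\|\big).\tag{4}$$

For an integer $N\ge1$, it is *$N$-fold persistent* if $\eta,C$ can be chosen so that this ball contains either $N$ distinct zeros of $g$, or a zero at which $g'=0$.

No restriction is placed on $g(0)$ or $g'(0)$, so every such $g$ is onto. Both properties are open in $Q$, as one sees by halving $\eta$. Persistence is unaffected by linear changes of coordinates in $X$ and $Y$. It passes from $Q$ to $Q\circ\pi$ when $\pi$ is a linear surjection, by restricting $g$ to a complement of $\ker\pi$. It holds trivially when $Y=\{0\}$.

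The *Hessian* of a $C^2$ map $G$ at a zero $z$ is the quadratic map $\xi\mapsto\frac12G''(z)[\xi,\xi]$ from the kernel of $G'(z)$ to its cokernel.

**(5) Lemma:** Suppose that $G$ is $C^2$, that $G(z)=0$, and that the Hessian of $G$ at $z$ is persistent. If $G_j\to G$ in the $C^2$ norm on a neighborhood of $z$, then $G_j$ has a zero $z_j$ for all large $j$, with $z_j\to z$.

We now return to the Basic Problem. Given a critical direction $h$, let $X=\ker r'$ if $f'h<0$, and let $X=\ker r'\cap\ker f'$ if $f'h=0$. Put

$$X_h=\{\xi\in X\mid r''[h,\xi]\in\operatorname{Im}r'\},\qquad Y_h=\operatorname{Im}r'+r''[h,X],$$

and define

$$H_h:X_h\to E^m/Y_h,\qquad H_h(\xi)=r''[\xi,\xi]+Y_h.\tag{6}$$

We call $h$ *interior to* $\Omega$ if, for some $\delta>0$, we have $\hat x+ty\in\Omega$ whenever $0<t<\delta$ and $|y-h|<\delta$.

**(7) Theorem:** Let $\hat x$ solve the Basic Problem (1), with $f$ and $r$ of class $C^2$ near $\hat x$. Let $h$ be a critical direction, interior to $\Omega$, with $r''[h,h]\in\operatorname{Im}r'$. If $H_h$ is persistent, then $f'h=0$, and there is a vector $\psi\in E^m$ such that

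$$-f'+\psi^Tr'=0,\qquad -f''[h,h]+\langle\psi,r''[h,h]\rangle\le0 .$$

The cost multiplier here is $-1$, although $r'$ need not be onto. When $Y_h=E^m$, this is the familiar 2-regular case [3,4].

To go further, we need persistent maps which have no regular roots. We obtain them by starting from a map $P$ with many singular roots and perturbing those roots away.

**(8) Theorem:** Let $P,P_1:E^n\to E^m$ be quadratic maps, with $b\mapsto P'(b)$ injective, and let $N\ge1$. Let $\{v_a\}$ be a finite family of pairwise nonparallel, nonzero roots of $P$. Suppose that $\operatorname{Im}P'(v_a)=\psi_a^\perp$, where $\psi_a\ne0$, and that:

(i) if $L:E^n\to E^m$ is linear and is not of the form $P'(b)$, then $\langle\psi_a,Lv_a\rangle\ne0$ for at least $N$ indices $a$;

(ii) if $c\in E^m$ is nonzero, then $\langle\psi_a,c\rangle<0$ for at least $N$ indices $a$;

(iii) $\langle\psi_a,P_1(v_a)\rangle>0$ for every $a$.

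Then $P+\epsilon P_1$ is $N$-fold persistent for every sufficiently small $\epsilon>0$.

The idea is as follows. Far out along the line through $v_a$, the system $c+Lx+P(x)+\epsilon P_1(x)=0$ reduces approximately to the scalar equation

$$\langle\psi_a,c\rangle+t\langle\psi_a,Lv_a\rangle+\epsilon t^2\langle\psi_a,P_1(v_a)\rangle=0 .$$

A suitable choice of $(c,L)$ makes any one of these equations unsolvable. Hypotheses (i) and (ii) prevent a single choice from doing so for all of them.

The hypotheses can be met by square systems in odd dimension, where the index necessarily vanishes.

**(9) Theorem:** Let $n=16p+1$, where $p\ge2$ is an integer, and let $N=\max\{1,2^{(n-65)/4}\}$. There is a nonempty open set of quadratic maps $Q:E^n\to E^n$ such that:

(i) the origin is the only zero of $Q$, and its index is $0$;

(ii) $Q$ is $N$-fold persistent.

**(10) Corollary 1.**

(i) For $Q$ as in theorem (9), there is a $\delta>0$ such that every $C^2$ field $g$ on the unit ball with $\|g-Q\|_{C^2}\le\delta$ has a zero. If its zeros are nondegenerate, it has at least $N$.

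(ii) For every $n\ge33$, there is a polynomial field $G$ of degree two on $E^n$ whose only zero is the origin, of index $0$, and which is not a $C^2$ limit of zero-free fields on any neighborhood of the origin. In particular, there is no $C^2$ map $F(x,t)$ near $(0,0)$ with $F(\cdot,0)=G$ and $F(x,t)\ne0$ for $t\ne0$.

**Proof:** Let $\chi$ be a smooth cutoff, supported in the open unit ball and equal to $1$ for $|x|\le1/2$. For small $\delta$, definition (3) applies to $Q+\chi(g-Q)$, and the ball (4) has radius less than $1/2$. This proves (i).

For (ii), take $G(x,y)=(Q(x),y)$ on $E^{33}\times E^{n-33}$. Its index is that of $Q$, and its Hessian is $Q$, so lemma (5) applies. A map $F$ of the stated kind would give $F(\cdot,t)\to G$ in $C^2$ on a small closed ball, which is impossible. ∎

The next corollary shows that the smoothness required in (7) and (10) cannot be lowered. All gradients in its optimization problem vanish at the origin.

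**(11) Corollary 2.** Let $Q$ be as in theorem (9). Consider minimizing $-s^2$ subject to $r(x,s)=0$, where

$$r(x,s)=Q(x)+o(|x|^2+s^2).\tag{12}$$

(i) If $r$ is $C^2$, the origin is not a local solution.

(ii) There is a map $r$ satisfying (12) for which the origin is the only feasible point. This map is $C^\infty$ away from the origin, is twice Fréchet differentiable at the origin, and has a locally Lipschitz derivative.

(iii) There are smooth zero-free fields $Q_\delta$ such that $Q_\delta-Q\to0$ in $C^{1,\alpha}$ as $\delta\downarrow0$, for every $\alpha<1$.

**Proof:** In (i), apply theorem (7) with $\Omega$ a neighborhood of the origin and $h=(0,1)$. Here $Y_h=\{0\}$ and $H_h(x,s)=2Q(x)$, which is persistent. Optimality would give $2\le0$.

Since $Q$ has index $0$, Hopf's theorem [13] and smoothing give a smooth zero-free field $Q+e$, with $e$ supported in the unit ball. Put $D(x,\delta)=\delta^2e(x/\delta)$ for $\delta>0$, and $D=0$ for $\delta\le0$. The map $D$ is smooth off the origin and positively homogeneous of degree two, so its derivative is Lipschitz.

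For $\delta>0$, the field $Q_\delta=Q+D(\cdot,\delta)$ has no zeros. The derivative of $D(\cdot,\delta)$ is $O(\delta)$ and has a bounded Lipschitz constant. Its $\alpha$-Hölder seminorm is therefore $O(\delta^{1-\alpha})$, which proves (iii).

For (ii), take $r(x,s)=Q(x)+D(x,s^2)$. The derivative of the second term is $O(s^2)$ near the origin. Hence that term is twice differentiable there, with zero first and second derivatives. The remaining properties follow from those of $D$. ∎

Thus any condition on first and second derivatives which is necessary for $C^{1,1}$, twice differentiable data is satisfied at the origin in (11). For $C^2$ data, theorem (7) rejects this point.

## IV. PROOFS OF THE PRINCIPAL RESULTS

### Proof of Lemma (5)

Take $z=0$. Write points of the domain as $\xi+u$, with $\xi\in\ker G'(0)$ and $u$ in a fixed complement. Let $\pi_1$ be the orthogonal projection onto $\operatorname{Im}G'(0)$, and let $\pi_0=I-\pi_1$.

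By the implicit function theorem, the equations $\pi_1G(\xi+u)=0$ and, for large $j$, $\pi_1G_j(\xi+u)=0$ have solutions $u(\xi)$ and $u_j(\xi)$ on a common closed ball. Moreover, $u_j\to u$ uniformly. Differentiating the equations twice shows that the convergence holds in $C^2$. Therefore

$$g_j(\xi)=\pi_0G_j(\xi+u_j(\xi))\ \longrightarrow\ g(\xi)=\pi_0G(\xi+u(\xi))\quad\text{in }C^2 .$$

Since $u(0)=0$, $u'(0)=0$ and $\pi_0G'(0)=0$, the second-order Taylor polynomial of $g$ is the Hessian $H$.

Let $\eta$ belong to $H$ as in (3), and let $\chi$ be a cutoff as in the proof of (10). The second derivative of $\chi(\cdot/\rho)(g-H)$ is bounded by a constant times $\sup_{|\xi|\le\rho}\|g''(\xi)-H''\|$. Fix $\rho$ so small that this bound is at most $\eta/2$.

For large $j$, definition (3) now applies to $H+\chi(\cdot/\rho)(g_j-H)$. It gives zeros $\xi_j$, and $\xi_j\to0$ by (4). Eventually $\chi(\xi_j/\rho)=1$, and we may take $z_j=\xi_j+u_j(\xi_j)$. ∎

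### Proof of Theorem (7)

For $y\in X$ and $w\in E^n$, define

$$G(y,w)=r'w+r''[y,y],\qquad G_t(y,w)=\frac2{t^2}\,r(x),\quad\text{where } x=\hat x+ty+\frac{t^2}2w .$$

As $t\downarrow0$, we have $G_t\to G$ in $C^2$ on bounded sets. Indeed, the values and first derivatives converge by Taylor's formula, because $r'$ vanishes on $X$. The second derivatives in $(y,y)$, $(y,w)$ and $(w,w)$ are $2r''(x)$, $tr''(x)$ and $\frac{t^2}2r''(x)$.

Let $w$ be any solution of $r'w+r''[h,h]=0$. The image of $G'(h,w)$ is $Y_h$, and its kernel projects onto $X_h$. The Hessian of $G$ at $(h,w)$ is $H_h$ composed with that projection, so it is persistent.

For any sequence $t_j\downarrow0$, lemma (5) gives zeros $(y_j,w_j)\to(h,w)$ of $G_{t_j}$. Since $h$ is interior to $\Omega$, the corresponding points $x_j$ are eventually feasible. Hence

$$0\le f(x_j)-f(\hat x)=t_jf'y_j+\frac{t_j^2}2\big(f'w+f''[h,h]\big)+o(t_j^2).$$

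This excludes $f'h<0$. Thus $f'h=0$, so $f'y_j=0$ by the definition of $X$, and $f'w+f''[h,h]\ge0$.

Any element of $\ker r'$ may be added to $w$. It follows that $f'$ vanishes on $\ker r'$, that is, $f'=\psi^Tr'$ for some $\psi$. Substituting $f'w=-\langle\psi,r''[h,h]\rangle$ gives the required inequality. ∎

### Proof of Theorem (8)

Normalize so that $|v_a|=|\psi_a|=1$. The letter $K$ will denote constants depending only on $P$, $P_1$, the $v_a$ and the $\psi_a$. Let $Q=P+\epsilon P_1$ with $0<\epsilon\le1$, and suppose that $\|g''-Q''\|\le\epsilon^2$ everywhere.

*Step 1. Centering and scaling.* Let $\mathcal T=\{P'(b)\mid b\in E^n\}$, and let $J:E^n\to\mathcal T$ be the isomorphism $b\mapsto P'(b)$. Let $\Pi$ be the orthogonal projection of the space of matrices onto $\mathcal T$. The map

$$b\mapsto-J^{-1}\Pi\big(g'(b)-P'(b)\big)$$

has Lipschitz constant at most $K\epsilon$. For small $\epsilon$, it has a fixed point $b$, and then $\Pi g'(b)=0$ and $|b|\le K\|g'(0)\|$. Put

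$$\sigma=\max\{|g(b)|^{1/2},\|g'(b)\|\}\le K\big(|g(0)|^{1/2}+\|g'(0)\|\big).$$

If $\sigma=0$, then $b$ is a zero at which $g'=0$, as allowed in (3). Otherwise replace $g$ by $\sigma^{-2}g(b+\sigma x)$, which preserves the bound on $g''-Q''$. We now have

$$g(x)=c+Lx+P(x)+\epsilon P_1(x)+R(x),\tag{13}$$

where

$$L\perp\mathcal T,\qquad\max\{|c|^{1/2},\|L\|\}=1,\qquad |R(x)|\le\epsilon^2|x|^2,\qquad\|R'(x)\|\le\epsilon^2|x| .$$

It suffices to find $N$ zeros of (13) in a ball whose radius does not depend on $g$.

*Step 2. Reduction to scalar equations.* Fix $a$, and write $v=v_a$, $\psi=\psi_a$. Let $\pi$ be the orthogonal projection onto $\psi^\perp$, and let $B:\psi^\perp\to E^n$ be a right inverse of $P'(v)$. Since $P(v)=0$,

$$t^{-2}g(t(v+w))=P'(v)w+W(t,w),$$

where

$$W(t,w)=P(w)+t^{-2}c+t^{-1}L(v+w)+\epsilon P_1(v+w)+t^{-2}R(t(v+w)).$$

For $|w|\le\rho\le1$,

$$\|\partial_wW\|\le K(\rho+|t|^{-1}+\epsilon),\qquad |W(t,0)|\le K(t^{-2}+\|L\|\,|t|^{-1}+\epsilon).$$

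Fix $\rho$ small, and in particular so small that the double cones $\{t(v_a+w)\mid t\ne0,\ |w|\le\rho\}$ are pairwise disjoint. Then fix $T_0\ge1$ large. For $|t|\ge T_0$ and small $\epsilon$, the map $w\mapsto-B\pi W(t,w)$ sends the ball $|w|\le\rho$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $w(t)$ is continuous in $t$, and

$$|t|\,|w(t)|\le K\mu,\qquad\text{where }\ \mu=|t|^{-1}+\|L\|+\epsilon|t| .\tag{14}$$

At $x_a(t)=t(v+w(t))$ we have $\pi g=0$. Thus $g(x_a(t))=\varphi_a(t)\psi$, where $\varphi_a(t)=t^2\langle\psi,W(t,w(t))\rangle$.

Set $\beta_a=\langle\psi,Lv\rangle$ and $\gamma_a=\langle\psi,P_1(v)\rangle>0$. The difference between $\varphi_a(t)$ and $\langle\psi,c\rangle+\beta_at+\epsilon\gamma_at^2$ is the $\psi$-component of

$$t^2P(w)+tLw+\epsilon t^2\big(P_1(v+w)-P_1(v)\big)+R(x_a(t)).$$

By (14), each of these four terms has norm at most $K\mu^2$. Hence there is a constant $K_0$, independent of $g$ and $\epsilon$, such that

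$$\big|\varphi_a(t)-\langle\psi_a,c\rangle-\beta_at-\epsilon\gamma_at^2\big|\le K_0\big(t^{-2}+\|L\|^2+\epsilon^2t^2\big).\tag{15}$$

*Step 3. A change of sign.* By (i), the $N$-th largest of the numbers $|\langle\psi_a,Lv_a\rangle|$ is a positive continuous function on the unit sphere of $\mathcal T^\perp$. By (ii), the same is true of the numbers $-\langle\psi_a,c\rangle$ on the unit sphere of $E^m$. So there is a $\kappa>0$, independent of $g$ and $\epsilon$, such that each of the inequalities

$$|\beta_a|\ge\kappa\|L\|,\qquad\langle\psi_a,c\rangle\le-\kappa|c|$$

holds for at least $N$ indices.

Choose $\theta\in(0,1)$ and then $T\ge T_0$ so that

$$K_0\theta^2\le\kappa/4,\qquad K_0T^{-2}\le\kappa/4,\qquad\kappa\theta T\ge1+K_0+\kappa .$$

Choose $t_a=\pm T$ with $\beta_at_a\le0$. By (15),

$$\varphi_a(t_a)\le\langle\psi_a,c\rangle-T|\beta_a|+K_0\|L\|^2+\kappa/4+K\epsilon T^2 .$$

If $\|L\|\ge\theta$, use $N$ indices for which $|\beta_a|\ge\kappa\theta$. If $\|L\|<\theta$, then $|c|=1$, and we use $N$ indices for which $\langle\psi_a,c\rangle\le-\kappa$. In both cases $\varphi_a(t_a)\le-\kappa/2+K\epsilon T^2$, which is negative for small $\epsilon$.

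Let $\gamma=\min_a\gamma_a$, and require also that $K_0\epsilon\le\gamma/2$. Then (15) gives

$$\varphi_a(t)\ge\tfrac12\epsilon\gamma t^2-|t|-1-2K_0 .$$

This is positive at $|t|=T_\epsilon$, for some $T_\epsilon>T$ independent of $g$. For each of the $N$ chosen indices, $\varphi_a$ therefore vanishes between $t_a$ and $(\operatorname{sign}t_a)T_\epsilon$. The resulting zeros of $g$ lie in disjoint cones and have norm at most $2T_\epsilon$.

None of the restrictions on $\epsilon$ depends on $g$. Thus $Q$ is $N$-fold persistent, with $\eta=\epsilon^2$. ∎

### Proof of Theorem (9)

We shall build $P$ from a graph. The *Clebsch graph* has as vertices the sixteen subsets of $\{1,\dots,5\}$ of even size. Two of them are adjacent when their symmetric difference has four elements. Call two sets of vertices *remote* if they are disjoint and no edge joins them. Symmetric difference with a fixed vertex is an automorphism, so the following facts may be checked at the vertex $\emptyset$.

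(a) Every vertex has five neighbors, no two of which are adjacent.

(b) The vertices remote from a given vertex form a Petersen graph. For $\emptyset$, they are the two-element sets, adjacent when disjoint. Both this graph and the Clebsch graph are connected and contain an odd cycle.

(c) There are two remote edges, for instance $\{12,34\}$ and $\{13,24\}$.

(d) Distinct nonadjacent vertices have two common neighbors. Hence the adjacency matrix $A_0$ satisfies $A_0^2+2A_0=3I+2\,\mathbf 1\mathbf 1^T$, and is invertible.

Take $p$ disjoint copies of this graph, and number the vertices $1,\dots,n-1$. Give each copy a sign $\pm1$, using both signs. For an edge $e=ij$, let $a_e=a_{ij}=a_{ji}$ be the sign of its copy, and put $a_{ij}=0$ otherwise. The matrix $A=(a_{ij})$ is invertible by (d). In coordinates $x_0,\dots,x_{n-1}$, define

$$P^0(x)=q(x)=\sum_{1\le i<j}a_{ij}x_ix_j,\qquad P^i(x)=x_i(x_0-x_i)\quad(i\ge1).\tag{16}$$

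Below, $A$ acts on the coordinates with index at least $1$. Since $\partial_0P^i(b)=b_i$ and $\partial_iP^i(b)=b_0-2b_i$, the map $b\mapsto P'(b)$ is injective.

For a set $S$ of vertices, let $v=v_S$ have $v_0=1$, with the indicator of $S$ as its other coordinates. Call $S$ *balanced* if $q(v_S)=0$. Every independent set of vertices is balanced. Balanced sets give pairwise nonparallel roots of $P$.

At such a root, the block $(\partial_jP^i)_{i,j\ge1}$ is diagonal with entries $1-2v_i=\pm1$. Define $\lambda_S$ by

$$\lambda_S^0=1,\qquad\lambda_S^i=(2v_i-1)(Av)_i .\tag{17}$$

For $j\ge1$, the $j$-th entry of $\lambda_S^TP'(v)$ is $(Av)_j-(Av)_j=0$. The zeroth entry is $\sum_iv_i(Av)_i=2q(v)=0$. Hence $\operatorname{Im}P'(v_S)=\lambda_S^\perp$.

The verification of (8(i)) depends on the following lemma.

**(18) Lemma:** If $\langle\lambda_S,Lv_S\rangle=0$ for every balanced set $S$ meeting at most three copies, then $L=P'(b)$ for some $b$.

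**Proof:** Regard the rows $L_0,\dots,L_{n-1}$ of $L$ as affine functions on the cube $\{0,1\}^{n-1}$, by setting $v_0=1$. Put

$$\beta(v)=L_0(v)+\sum_{i\ge1}(2v_i-1)(Av)_iL_i(v).\tag{19}$$

A function on the cube is given by a unique multilinear polynomial, and that of $\beta$ has degree at most three. We label monomials by sets of vertices, and write $\beta(S)$ for $\beta(v_S)$.

We first show that $\beta$ is $q$ times an affine function. By hypothesis, $\beta$ vanishes on independent sets of at most three vertices. By induction on their size, its coefficients on these sets vanish. In view of (a), the remaining monomials are of three kinds: an edge, a path of two edges, or an edge together with a remote vertex.

Let $\tau(e,l)$ be the coefficient of $e\cup\{l\}$, where the vertex $l$ is remote from the edge $e$. Let $e,e'$ be edges of opposite signs, both remote from $l$; such edges exist by (b). The sets $e\cup e'$ and $e\cup e'\cup\{l\}$ are balanced. Subtracting the two values of $\beta$ gives $\tau(e,l)+\tau(e',l)=0$. Therefore $\tau(e,l)=\gamma_la_e$, with $\gamma_l$ independent of $e$.

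It follows that $\beta_1=\beta-q\sum_l\gamma_lv_l$ contains only edges and two-edge paths as monomials. It too vanishes on the balanced sets in the hypothesis. For edges of opposite signs, $\beta_1(e)+\beta_1(e')=0$, so $\beta_1(e)=\gamma_0a_e$ for a constant $\gamma_0$.

Now let $S$ be a two-edge path. By (c), there are remote edges $e',e''$ in a copy of the opposite sign. The set $S\cup e'\cup e''$ is balanced, so

$$\beta_1(S)=-\beta_1(e')-\beta_1(e'')=\gamma_0q(v_S).$$

Thus the coefficient of $S$ vanishes, and $\beta_1=\gamma_0q$. We have shown that $\beta=4qu$ for some affine function $u$.

Put $M_i=L_i-u$ for $i\ge1$, and $s_j=\sum_ia_{ij}=\pm5$. Since $\sum_i(2v_i-1)(Av)_i=4q-\sum_js_jv_j$, the identity $\beta=4qu$ becomes

$$L_0-u\sum_js_jv_j+\sum_i(2v_i-1)(Av)_iM_i=0 .\tag{20}$$

Let $M_{il}$ be the coefficient of $v_l$ in $M_i$. For distinct $i,j,l$, the cubic terms of (20) give

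$$a_{ij}(M_{il}+M_{jl})+a_{il}(M_{ij}+M_{lj})+a_{jl}(M_{ji}+M_{li})=0 .\tag{21}$$

If $ij$ is an edge remote from $l$, this says that $M_{il}+M_{jl}=0$. By (b), every component of the graph of vertices remote from $l$ contains an odd cycle. Hence $M_{il}=0$ whenever $i$ is remote from $l$.

If $j,l$ are distinct neighbors of $i$, they are remote from each other, and (21) now gives $M_{il}+M_{ij}=0$. Since $i$ has at least three neighbors, these coefficients vanish as well. Thus $M_i$ depends only on $v_i$, and we may write $M_i=\alpha_i(2v_i-1)+d_i$. Equation (20) reads

$$L_0-u\sum_js_jv_j+\sum_i\alpha_i(Av)_i+\sum_id_i(2v_i-1)(Av)_i=0 .\tag{22}$$

Let $u_j$ be the coefficient of $v_j$ in $u$. For remote vertices $j,l$, the coefficient of $v_jv_l$ in (22) gives $u_j/s_j+u_l/s_l=0$. Every vertex lies in an independent triple, so $u$ is constant. For an edge $ij$, the coefficient of $v_iv_j$ then gives $d_i+d_j=0$. By (b), all $d_i$ vanish.

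Consequently $L_1,\dots,L_{n-1}$, and by (22) also $L_0$, are determined linearly by the $n$ numbers $u,\alpha_1,\dots,\alpha_{n-1}$. The space of matrices satisfying the hypothesis therefore has dimension at most $n$. It contains the $n$-dimensional space of matrices $P'(b)$, because $P'(b)v_S=P'(v_S)b\in\lambda_S^\perp$. The two spaces coincide. ∎

We now apply theorem (8), using all balanced sets as indices. Let $P_1=(q_1,0,\dots,0)$, where

$$q_1(x)=\Big(\sum_{i\ge1}x_i-(p-1)x_0\Big)^2-\tfrac12x_0^2 .$$

Then $q_1(v_S)$ is negative when $|S|=p-1$, and positive otherwise. Put $\psi_S=-\lambda_S$ when $|S|=p-1$, and $\psi_S=\lambda_S$ otherwise. Since $\lambda_S^0=1$, hypothesis (8(iii)) holds. Note that $N=\max\{1,16^{p-4}\}$.

*Hypothesis (8(i)).* Suppose that $L$ is not of the form $P'(b)$. Lemma (18) gives a balanced set $S$, meeting at most three copies, with $\beta(S)\ne0$. This suffices when $p\le4$.

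For $p\ge5$, choose $p-3$ copies missed by $S$, and in each of them choose five independent vertices, using (a). Let $I$ be the set of all these vertices. For every $U\subset I$, the set $S\cup U$ is balanced. As a function of $U$, the value $\beta(S\cup U)$ is a nonzero multilinear polynomial of degree at most three.

Such a polynomial is nonzero at no fewer than $2^{|I|-3}$ points. Indeed, it remains a nonzero polynomial however one fixes the variables outside a monomial of highest degree. Finally, $2^{|I|-3}=2^{5p-18}\ge N$.

*Hypothesis (8(ii)).* Let $c\ne0$. For an independent set $S$, all products $v_i(Av)_i$ vanish, so (17) gives

$$\langle\lambda_S,c\rangle=c_0-\sum_{j\in S}(Ac)_j .\tag{23}$$

If $Ac\ne0$, choose a vertex $j$ with $(Ac)_j\ne0$. Otherwise $c_0\ne0$, since $A$ is invertible, and we choose any $j$. Choose a vertex $l$ in a different copy.

Let $U$ consist of one vertex from each of the remaining $p-2$ copies. The four sets

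$$U,\qquad U\cup\{j\},\qquad U\cup\{l\},\qquad U\cup\{j,l\}$$

are independent, and exactly the middle two have size $p-1$. By (23), the four corresponding numbers $\langle\psi_S,c\rangle$ have sum zero and are not all zero. One of them is therefore negative. Different choices of $U$ give different sets, and there are $16^{p-2}\ge N$ choices.

By theorem (8), $P+\epsilon P_1$ is $N$-fold persistent for some $\epsilon>0$, and so is every quadratic map sufficiently near it. The resultant of $n$ quadratic forms in $n$ variables is a nonzero polynomial in their coefficients. Hence a nonempty open set of these nearby maps $Q$ have no nonzero roots.

For such a map, $Q/|Q|$ on the unit sphere is unchanged by composition with the antipodal map. Since $n$ is odd, the antipodal map has degree $-1$. The index of $Q$ therefore equals its own negative, and is $0$. ∎

## Conclusion

Continuity of the second derivatives can force a degenerate system to have solutions even when its quadratic part has no nonzero root and has index zero. This gives second-order necessary conditions which are valid for $C^2$ data and false for twice differentiable data. It also settles the Removal Problem negatively for $k\ge2$ and $n\ge33$.

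Two questions are left open. Theorem (8) gives only a sufficient condition for persistence, and we have no characterization. The dimension 33 comes from the choice of graph and is not claimed to be the smallest possible; in particular, nothing is proved here about planar vector fields.
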